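# Approximate Hitting Sets for Planar Regions of Small Union Complexity, Without Cuttings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal R$ be a family of $n$ closed planar regions of constant description complexity, in general position, any $r$ of which have union complexity $O(r\varphi(r))$ for a nondecreasing function $\varphi\ge1$. Let $X$ be a set of $m$ points that meets every region, and let $\kappa$ be the size of its smallest subset that does so. Agarwal, Ezra and Sharir used shallow cuttings to find a hitting set of size $O(\kappa\varphi(\kappa)\log n)$ in $O((m+n\varphi(\kappa))\log^2 2\kappa\,\log n)$ expected time. We give a short proof of their theorem, with the same running time and with the size improved to $O(\kappa\log n)$. The size bound holds for every output. Plane sweep and point location are the only geometric tools. A separate argument, also without cuttings, recovers their bounds when the points may be placed anywhere in the plane.

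## 1 Introduction

A *hitting set* for a point set $X$ and a family $\mathcal R$ of $n$ regions is a subset of $X$ that has a point in every region. We write $\kappa$ for the minimum size of a hitting set. In the *discrete model*, $X$ consists of $m$ given points. In the *continuous model*, it is the whole plane. We consider families in which any $r$ regions have a union of complexity $O(r\varphi(r))$. For pseudo-disks, for example, $\varphi$ is constant [14]. There can be $mn$ point–region incidences, so a near-linear algorithm has to work without seeing most of them.

**Previous results.** The main theorem of Agarwal, Ezra and Sharir [1, Theorem 3.3] concerns the discrete model. It gives a hitting set of size $O(\kappa\varphi(\kappa)\log n)$ in expected time
$$O\big((m+n\varphi(\kappa))\log^2 2\kappa\,\log n\big). \tag{1}$$
(We write $\log 2\kappa$ to accommodate $\kappa=1$.) Their algorithm repeatedly lowers the maximum depth of a point by taking one point from each nonempty cell of a shallow cutting. Most of the work lies in constructing the cutting. This takes the Clarkson–Shor theory [10], a randomized incremental construction of levels, and a second round of sampling controlled by an exponential-decay lemma. A further procedure estimates the maximum depth.

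Agarwal and Pan [2], building on the reweighting method of [6, 9], later obtained better approximation factors in near-linear time for families such as disks and boxes. They use $\varepsilon$-nets and range-searching structures suited to each family. Chan and He [7] gave faster algorithms for disks and three-dimensional halfspaces, again using shallow cuttings. We know of no other proof of the bound (1) for general regions of small union complexity.

**Our results.** We work in the setting of [1]: the regions have constant description complexity and are in general position. As in the analysis there, we assume that each region contains a point of $X$. Theorem 4.1 gives a hitting set of size $O(\kappa\log n)$ in expected time (1). Only the running time is subject to chance, and the algorithm knows neither $\kappa$ nor $\varphi$. The proof uses none of the machinery listed above. It has three parts.

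Section 2 lists incidences by descending a binary tree of unions. The tree comes from the divide-and-conquer algorithm of Kedem *et al.* [14]. Reporting through a tree of emptiness tests is a standard device; see, e.g., [3].

Section 3 analyzes a random process that involves no geometry. Apart from its constants and its sampling with replacement, the process is the unit-cost LearnOrCover algorithm of Gupta, Kehne and Levin [12]. We analyze it with the product potential of Koufogiannakis and Young [15, Lemma 1], whose method goes back to Grigoriadis and Khachiyan [11]. The second algorithm of [2] is a related game between points and ranges.

Section 4 contains the new step. We show that the process can be simulated exactly with $O(\log n)$ calls to the listing procedure, which report $O((m+n)\log n)$ incidences in expectation. The simulation uses batches of doubling length, as Blelloch, Fineman and Shun [5] did for the greedy independent set.

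Section 5, which is not needed for the main theorem, reproves its continuous counterpart [1, Theorem 3.4] for the same regions. We do not treat the results of [1] on boxes.

## 2 Unions and Incidences

**The setting.** Throughout, $\mathcal R$ consists of $n\ge2$ closed planar regions, each defined by a bounded number of polynomial conditions of bounded degree. *General position* means that boundaries cross wherever they meet and that no three share a point. The boundary of the union of any $r$ regions has $O(r\varphi(r))$ vertices and edges, where $\varphi\ge1$ is nondecreasing. The choice $\varphi(r)=r$ is always valid.

An operation on a constant number of regions and points takes constant time, as does drawing a random integer of $O(\log n)$ bits. Logarithms are to base 2. For $\mathcal U\subseteq\mathcal R$, the *depth* $\Delta(p,\mathcal U)$ is the number of regions of $\mathcal U$ that contain $p$. An *incidence* is a pair $(p,R)$ with $p\in R$.

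We use two textbook algorithms for arcs of constant description complexity.

* The subdivision formed by $s$ arcs with $\chi$ crossings can be built by a sweep in $O((s+\chi)\log 2s)$ time [4].
* A subdivision of size $s$ can be preprocessed in $O(s\log 2s)$ time so that the vertex, edge or face containing a query point is found in $O(\log 2s)$ time [16].

These let us assume that $m=O(n^2)$. If $m>n^2$, we build the arrangement of $\mathcal R$ and keep one point of $X$ in each vertex, edge and face that has one. This takes $O(m\log n)$ time and does not change $\kappa$.

**Listing incidences.** Let $P$ be a point set, $\mathcal B\subseteq\mathcal R$ a family of $b$ regions, and $r\ge1$ an integer. Split $\mathcal B$ into $\lceil b/r\rceil$ groups of at most $r$ regions, and make each group the leaves of a balanced binary tree. At every node, store the union of the regions below it, preprocessed for point location.

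We obtain the union at a node by sweeping the unions at its two children. Every crossing of their boundaries is a vertex of the new union. A node with $s$ leaves therefore costs $O(s\varphi(r)\log 2r)$, and all the trees together cost $O(b\varphi(r)\log^2 2r)$.

For each $p\in P$, test $p$ at every root, and pass to the children of a node whenever its union contains $p$. Each test takes $O(\log 2r)$ time. A node whose union contains $p$ lies above a leaf that contains $p$, so the tests below the roots number $O(\log 2r)$ per incidence. This proves the one geometric lemma that the main theorem needs.

**Lemma 2.1.** *For any integer $r\ge1$, the $I$ incidences between a point set $P$ and $b$ regions of $\mathcal R$ can be listed in time*
$$O\big((b\varphi(r)+I)\log^2 2r+|P|\lceil b/r\rceil\log 2r\big).$$

## 3 A Random Reweighting Process

Assume that every region contains a point of $X$, and fix an optimal hitting set $H^*$. Put $N=m+n$ and $L=\lceil5\log N\rceil$. Let $J$ be the least integer for which $T=2^J-1$ exceeds $4nL$. Then $L,J=O(\log n)$ and $T=O(nL)$.

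**The process.** We maintain a set $H\subseteq X$, initially empty. Each point $p$ has a *load* $\ell(p)$, initially 0, and a *weight* $w(p)=2^{\ell(p)}$. Let $\mathcal U_t$ be the family of regions that $H$ misses just before step $t$. For $t=1,\dots,T$, step $t$ is as follows.

> Draw $R_t$ uniformly from $\mathcal R$. If $R_t\notin\mathcal U_t$, do nothing. Otherwise, independently draw a point $q\in X$ with probability proportional to its weight. Add $q$ and the first point of $X\cap R_t$ to $H$. Then raise the load of every point of $X\cap R_t$ by one.

Each step that enlarges $H$ adds at most two points and raises the load of some point of $H^*$. Hence, at all times,
$$|H|\le 2\kappa\max_{p\in X}\ell(p). \tag{2}$$

**Lemma 3.1.** *The probability that some load ever exceeds $L$ is at most $mn2^{-L}$.*

*Proof.* Let $W=w(X)$ and $u=|\mathcal U_t|$ just before step $t$, and let $W',u'$ be the values just after it. If $R_t\notin\mathcal U_t$, nothing changes. Otherwise $R_t$ is uniform in $\mathcal U_t$, and
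$$W'=W+w(X\cap R_t),\qquad u'\le u-\Delta(q,\mathcal U_t).$$
Count the weighted incidences in two ways:
$$\Psi=\sum_{R\in\mathcal U_t}w(X\cap R)=\sum_{p\in X}w(p)\Delta(p,\mathcal U_t).$$
Since $R_t$ and $q$ are independent, the conditional expectation of $W'u'$ is at most
$$(W+\Psi/u)(u-\Psi/W)=Wu-\frac{\Psi^2}{Wu}\le Wu.$$
Thus $Wu$ is a nonnegative supermartingale with initial value $mn$. By the maximal inequality, it ever reaches $2^L$ with probability at most $mn2^{-L}$. Just before a load passes from $L$ to $L+1$, we have $W\ge2^L$ and $u\ge1$. □

**Stages.** For $0\le j<J$, *stage $j$* consists of the steps $2^j\le t<2^{j+1}$. Its *batch* $\mathcal B_j$ is the set of regions of $\mathcal U_{2^j}$ drawn during the stage. A region is hit once its step is over, so the batches are disjoint. Call the process *good* if every $p\in X$ satisfies the following conditions.

(a) The final load of $p$ is at most $L$.

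(b) $\Delta(p,\mathcal U_t)\le4nL/t$ for all $t\le T$.

(c) At most $17L$ regions of $\bigcup_j\mathcal B_j$ contain $p$.

Since $T>4nL$, condition (b) implies that a good process hits every region.

**Lemma 3.2.** *The process is good with probability at least $1-N^{-3}$.*

*Proof.* Let $Z_t\in\{0,1\}$ be determined by the first $t$ steps, and let $\pi_t$ be its expectation given the first $t-1$ steps. Put $Z=\sum_tZ_t$ and $\Pi=\sum_t\pi_t$. The conditional expectations of $2^{-Z_t}$ and $2^{Z_t}$ are $1-\pi_t/2\le2^{-\pi_t/2}$ and $1+\pi_t\le2^{2\pi_t}$. Hence $2^{\Pi/2-Z}$ and $2^{Z-2\Pi}$ have expectation at most 1, and Markov's inequality gives
$$\Pr[\Pi>2Z+2L]\le2^{-L},\qquad \Pr[Z>2\Pi+L]\le2^{-L}. \tag{3}$$

For each $p$, apply the first bound to the indicators $Z_t$ of the events $p\in R_t\in\mathcal U_t$. Apply the second to the indicators $Z'_t$ of the events $p\in R_t\in\mathcal U_{2^j}$, where $j$ is the stage of $t$. Exclude these $2m$ exceptional events and that of Lemma 3.1. Their total probability is at most $(mn+2m)2^{-L}\le N^{-3}$. Condition (a) now holds.

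In the first application, $Z$ is the final load of $p$, so $\Pi\le4L$. The terms $\pi_t=\Delta(p,\mathcal U_t)/n$ are nonincreasing. Hence $t\pi_t\le4L$, which is (b).

In the second, $\pi'_t=\pi_{2^j}\le\pi_{\lceil t/2\rceil}$. Hence $\Pi'\le2\Pi\le8L$ and $Z'\le17L$, which gives (c). □

## 4 Hitting Sets in the Discrete Model

**The algorithm.** A *run* simulates the process one stage at a time. Stage $j$ starts with the family $\mathcal U=\mathcal U_{2^j}$. It makes its $2^j$ draws $R_t$ in advance, forms $\mathcal B_j$, and sets
$$s_j=|\mathcal B_0|+\dots+|\mathcal B_j|,\qquad r_j=\lceil s_j/(17L)\rceil .$$
Note that $1\le r_j\le n$. The stage then does the following, always calling Lemma 2.1 with $r=r_j$.

I. List the incidences between $X$ and $\mathcal B_j$.

II. Carry out the steps of the stage in order, using these lists. When a point enters $H$, mark the regions of $\mathcal B_j$ that contain it. Then $R_t\in\mathcal U_t$ exactly when $R_t$ is an unmarked member of $\mathcal B_j$. Let $Q$ be the set of points added, so that $|Q|\le2|\mathcal B_j|\le2^{j+1}$.

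III. Form $Q'$ by keeping each point of $Q$ independently with probability $1/L$. List the incidences between $Q'$ and $\mathcal U$, and remove the regions found from $\mathcal U$.

IV. List the incidences between $Q$ and what remains of $\mathcal U$, and remove the regions found. This leaves $\mathcal U_{2^{j+1}}$.

Part III serves only to save time. It tends to remove the regions that Part IV would otherwise report many times.

We abandon the run as soon as a load exceeds $L$, or if $\mathcal U$ is nonempty at the end, and start an independent run. Otherwise we return $H$. By (2), *every output is a hitting set of size at most $2\kappa L$*. A run whose process is good is never abandoned.

**The cost of a good run.** The sampling in Part III does not affect the process. We may therefore fix a good outcome of the process and take expectations over that sampling alone.

Every region of a batch contains a point of $H^*$, so (c) gives $s_j\le17\kappa L$. Number the regions of the batches consecutively. If the $i$th lies in $\mathcal B_j$, then $r_j\ge\lceil i/(17L)\rceil$. Therefore
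$$r_j\le\kappa,\qquad \sum_j\frac{|\mathcal B_j|}{r_j}\le\sum_{i=1}^{17\kappa L}\frac1{\lceil i/(17L)\rceil}=O(L\log2\kappa). \tag{4}$$
We now sum each of the three quantities in Lemma 2.1 over the $3J$ calls.

*Building the trees.* The terms $b\varphi(r)$ sum to at most $3Jn\varphi(\kappa)$.

*Tests at the roots.* In stage $j$, the term $|P|\lceil b/r\rceil$ is at most $m+m|\mathcal B_j|/r_j$ in Part I. It is at most $4n|\mathcal B_j|/r_j$ in each of Parts III and IV. By (4), the sum is $O((m+n)\log2\kappa\,\log n)$.

*Incidences.* By (c), Part I lists at most $17mL$ incidences over all stages. By (b), the expected number listed in Part III of stage $j$ is at most
$$\frac{2^{j+1}}L\cdot\frac{4nL}{2^j}=8n.$$
For Part IV, consider a region of $\mathcal U_{2^j}$ that contains $y\ge1$ points of $Q$. It survives Part III with probability $(1-1/L)^y$, so its expected contribution is at most $ye^{-y/L}\le L$. The region is gone by the end of the stage and never contributes again. The expected total for all three parts is thus at most $17mL+8nJ+nL=O((m+n)\log n)$.

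Since $r_j\le\kappa$, Lemma 2.1 shows that all the calls together take expected time (1).

It remains to account for the draws and for Part II. The $T$ draws take $O(nL)$ time. Keep the points in $L+1$ arrays according to load, so that each of the at most $mL$ load increments takes constant time. To draw $q$, choose an array with probability proportional to its total weight, in $O(L)$ time, and take a uniform entry. All weights have $O(\log n)$ bits. At most $n$ steps add points to $H$, and by (c) each of them marks $O(L)$ regions. This work totals $O((m+n)L)$.

**Completing the proof.** Any run, good or not, takes $O(N^2\log^3N)$ time, by Lemma 2.1 with $\varphi(r)=r$ and $I\le mn$. By Lemma 3.2, the outcomes that are not good add only $O(1)$ to the expected cost of a run. Each run succeeds with probability at least $1/2$, so restarting at most doubles the expected time. We have proved the main theorem.

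**Theorem 4.1.** *Let $\mathcal R$ be a family of $n\ge2$ closed planar regions of constant description complexity, in general position. Suppose that any $r$ of them have union complexity $O(r\varphi(r))$, with $\varphi\ge1$ nondecreasing. Let $X$ be a set of $m$ points that meets every region, and let $\kappa$ be the minimum size of a hitting set in $X$. There is a randomized algorithm that always returns a hitting set $H\subseteq X$ of size $O(\kappa\log n)$, and whose expected running time is $O((m+n\varphi(\kappa))\log^2 2\kappa\,\log n)$.*

**Remark.** The assumption that $X$ meets every region is also made in [1], in the proof of Lemma 3.2 there. The running time in [1] relies on the inequality derived under it.

If $z$ regions miss $X$ and only the others must be hit, we discard an empty region when Part I reveals it. Section 3 is unchanged once $\mathcal U_t$ is restricted to the nonempty regions. Every region is drawn, except with probability at most $ne^{-4L}\le N^{-3}$, and (4) holds with $\kappa+z$ in place of $\kappa$. So the size is still $O(\kappa\log n)$, and the expected time is (1) with $\kappa+z$ in place of $\kappa$.

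## 5 Hitting Sets in the Continuous Model

Now let $X=\mathbb R^2$. Here we keep the depth-reduction scheme of [1], but replace the cutting by a maximal separated set of cells in the arrangement of a sample. The packing argument adapts the one of Chazelle and Welzl [8] for the crossing distance. Estimating that distance from samples also appears in [13].

**Separated cells.** Let $k\ge1$ be an integer, and let $\mathcal B\subseteq\mathcal R$ be a family of $b$ regions in which every point has depth at most $2k$. Put $r=\max\{1,\lceil b/(2k)\rceil\}$. Since $\kappa$ points hit $\mathcal B$, we have $r\le\kappa$.

Cut each boundary into $O(1)$ monotone arcs, and call the vertices, edges and faces of the resulting arrangement *cells*. The Clarkson–Shor bound [10] states that, under this depth assumption, the number of cells is $V=O(k^2r\varphi(r))$.

**Lemma 5.1.** *In $O(V(k+\log n))$ time one can find a set $Q$ of $O(r\varphi(r))$ points with the following property. For every $p\in\mathbb R^2$ there is a $q\in Q$ such that at most $k/4$ regions of $\mathcal B$ contain $p$ but not $q$.*

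*Proof.* Join two cells when one lies in the closure of the other. This graph has $O(V)$ edges. By general position, at most two regions contain one of two adjacent cells but not the other.

Put $a=\lfloor k/8\rfloor$. Greedily choose a maximal set of cells with pairwise distances greater than $a$, and let $Q$ have one point in each. Maximality gives the stated property. To implement the choice, store for each cell its distance to the chosen cells, capped at $a+1$. Update these labels by a breadth-first search that continues only where a label decreases. Each label decreases $O(k)$ times, so this takes $O(Vk)$ time after the sweep.

The size bound is clear if $k<32$ or $|Q|=1$. Otherwise put $h=\lfloor a/4\rfloor=\Theta(k)$. The balls of radius $2h$ about the chosen cells are disjoint. Walk along a straight segment from a point $q\in Q$ to another point of $Q$. The walk changes cells more than $h$ times, always passing to an adjacent cell. An arc meets the segment in $O(1)$ components, so the first $h$ changes involve $\Omega(h)$ distinct arcs.

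Follow each of these arcs for $h$ further steps in both directions. The arc either lies entirely in the ball about the cell of $q$, or has at least $h$ cells in that ball. A cell lies on $O(1)$ arcs, so the ball contains $\Omega(h)$ whole arcs or $\Omega(h^2)$ cells. Hence $|Q|=O(b/h+V/h^2)=O(r\varphi(r))$. □

**The algorithm.** Start with $\mathcal U=\mathcal R$ and $H=\emptyset$. Perform one stage for each $\theta=2^{\lceil\log n\rceil},\dots,4,2,1$, with $k=\min\{\theta,\lceil c\log n\rceil\}$ for a large constant $c$.

In a stage, form $\mathcal B$ by keeping each region of $\mathcal U$ independently with probability $k/\theta$. Build its arrangement, and abandon the run if some point has depth above $2k$. Otherwise add the set $Q$ of Lemma 5.1 to $H$. Remove the regions that $Q$ hits from $\mathcal U$, using Lemma 2.1 with the same $r$.

We also abandon the run if $\mathcal U$ is nonempty at the end, and we repeat until a run succeeds. Every output is then a hitting set of size $O(\kappa\varphi(\kappa)\log n)$.

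**Analysis.** Suppose that all depths in $\mathcal U$ are at most $\theta$ when a stage begins, as they are initially. There are $O(n^2)$ sets of the form $\{R\in\mathcal U:p\in R\}$, and $O(n^4)$ of the form $\{R\in\mathcal U:p\in R,\ q\notin R\}$. We require that

* each set of the first kind have at most $2k$ members in $\mathcal B$, and
* each set of the second kind of size above $\theta/2$ have more than $k/4$ members in $\mathcal B$.

These conditions are automatic if $k=\theta$. Otherwise, by Chernoff's bounds, each set violates its condition with probability at most $e^{-k/16}$. When the conditions hold, Lemma 5.1 shows that the stage leaves all depths at most $\theta/2$. After the stage with $\theta=1$, this means that $\mathcal U$ is empty. For large $c$, some stage fails with probability at most $n^{-4}$. Any run takes $O(n^3\log^3n)$ time, so failures add $O(1)$ to its expected cost.

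In a stage that does not fail, $kr=O(\min\{n,\kappa\log n\})$. Lemma 5.1 therefore costs
$$O\big(\min\{n,\kappa\log n\}\,\varphi(\kappa)\log^2n\big)=O(n\varphi(\kappa)\log^2 2\kappa),$$
as one sees by treating $\kappa\ge\sqrt n$ and $\kappa<\sqrt n$ separately. In the call to Lemma 2.1, we have $|Q|\lceil n/r\rceil=O(n\varphi(\kappa))$ and $I\le|Q|\theta=O(r\theta\varphi(\kappa))$. Since $\mathsf E[r\theta]\le\theta+n/2=O(n)$, the call obeys the same bound in expectation. Summing over the stages gives the continuous version.

**Theorem 5.2.** *Let $\mathcal R$ be as in Theorem 4.1, and let $\kappa$ be the minimum number of points of $\mathbb R^2$ that hit it. There is a randomized algorithm that always returns a hitting set of size $O(\kappa\varphi(\kappa)\log n)$, and whose expected running time is $O(n\varphi(\kappa)\log^2 2\kappa\,\log n)$.*

## 6 Conclusions

In the discrete model, the approximation factor comes from a supermartingale that exists in every finite range space, and the loads certify it. Union complexity matters only for the time needed to list incidences, which is why $\varphi$ disappears from the size bound. Two questions remain.

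* Can $\varphi(\kappa)$ be removed from the size bound of Theorem 5.2 without increasing the time? Our process stores a weight for every candidate point, and the continuous model may have quadratically many.
* Can the factor $\log n$ in the size bound of Theorem 4.1 be lowered to $\log 2\kappa$ within the same time, for the same class of regions?
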